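# Self-Certification in Saturated Fixed-Effect Regressions: Infinite Divisibility and the Reliability Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The breakdown-reliability diagnostic of Halkiewicz (2026) certifies a fixed-effect confidence interval against classical measurement error, given an external lower bound on the within reliability $\lambda$. We determine when the sample can replace that input, with unknown signal and noise distributions and a within $R^2$ tending to zero. Reiersøl's theorem suggests that a non-normal signal is enough. The actual obstruction is infinite divisibility. For $1\ll|t|\ll n^{1/4}$, the reliabilities that no honest procedure can exclude are exactly those obtained by moving a fractional convolution power of the signal into or out of the noise. Their infimum is zero if and only if the signal is infinitely divisible. For $n^{1/4}\ll|t|\ll n^{1/2}$, every non-normal signal reveals $\lambda$, yet even an error-free regression can certify itself only if its regressor is not infinitely divisible. That condition is also sufficient. The certificate is a one-sided Hausman comparison with an instrument that removes or overcorrects attenuation. The positive results cover every design with saturation $\rho<1/2$, and the constant $1/2$ is sharp.

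## 1. Introduction

The errors-in-variables literature offers two ways to learn how noisy a regressor is. One uses outside information, such as a validation study. The other uses the shape of the data: Reiersøl (1950) showed that a nonzero slope is identified whenever the true regressor is not normal.

Halkiewicz (2026) takes the first route for saturated fixed-effect (FE) regressions. In his framework the conventional interval is adequate when its bias is at most $\eta^\dagger\approx0.65$ standard errors. This translates into the requirement
$$
\lambda\ \ge\ \lambda^\dagger=\frac{|t|}{|t|+\eta^\dagger}.
$$
He stresses that checking it needs only a lower bound on $\lambda$, and he takes that bound from an external pilot. This paper asks whether the sample can supply it. *Can a regression certify itself?*

Reiersøl's theorem suggests that it can unless the signal is normal. This is false. For gamma, Laplace and logistic regressors, no valid certificate beats a coin toss as long as the within $R^2$ tends to zero. For a uniform regressor, certification is possible as soon as $|t|\to\infty$, however slowly.

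The reason is that a weakly fitting regression reveals, to first order, only the law of the observed regressor and the conditional mean of the outcome. These determine the product of the slope $\beta$ and the signal's cumulant generating function $K_\xi$. They do not separate $(\beta,K_\xi)$ from $(\beta/s,\,sK_\xi)$. The only restriction on $s$ is that both $sK_\xi$ and the part left for the noise must come from probability distributions. We show that this restriction is all the sample knows about $\lambda$ until $|t|$ reaches $n^{1/4}$, and that it can be turned into valid inference.

> **What self-certification means.** A certificate asserts that attenuation bias is at most $\eta^\dagger$ standard errors. It is *honest* if the probability of a false assertion is asymptotically at most $\gamma$, uniformly over slopes and over signal and noise laws. Certifying at random with probability $\gamma$ is honest. The question is whether any honest rule does better.

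### 1.1 Scope and relation to prior work

**Relation to Reiersøl and Lindley.** Reiersøl's theorem, and its multivariate form in Ben-Moshe (2021), concern exact equality of distributions. Lindley (1947) showed that a regression stays linear under measurement error exactly when the signal and noise have proportional cumulant generating functions. The conditional-mean identity behind our lower bounds is an easy extension of his. Our contribution is to show that the resulting equivalence classes are the exact limits of honest inference, and to settle the finer problem of certification.

**Relation to weak-signal theory.** Evdokimov and Zeleneev (2020) study weak identification of measurement-error parameters near a zero coefficient. Balanov, Bendory and Edidin (2026) treat parametric latent-variable models with signal strength $\beta$. They show that a parameter first identified at order $k$ needs at least of order $\beta^{-2k}$ observations. Our exponent $1/4$ is the one that principle gives for $k=2$. Here the latent laws are nonparametric, and the main issue is what can be learned before that order is reached.

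Our contributions are as follows. To our knowledge each is new even without fixed effects, apart from (iv), which concerns them.

1. The exact set of reliabilities that cannot be excluded below the $n^{1/4}$ threshold (Theorem 1), and a characterization of when its infimum is zero (Proposition 1).
2. A confidence set, valid in finite samples in every design, that attains this set and shrinks to a point above the threshold for non-normal signals (Theorem 2).
3. Necessary and sufficient conditions for self-certification on each side of the threshold (Theorem 3), with a construction (Theorem 4).
4. A regressor that can certify itself in groups of three but not in matched pairs (Proposition 2).

### 1.2 Related literature

Higher-moment estimators go back to Geary (1942) and were developed by Pal (1980), Dagenais and Dagenais (1997), and Erickson and Whited (2002). Boot and Juodis (2023) give an estimator that is consistent at each fixed slope, including zero. The Gini–Frisch bound $\lambda\ge R^2$ needs no pilot but vanishes in our regime. Rosenberg (2026) bounds within reliability using the regressor's serial correlation and an assumed limit on the persistence of the error. Our signals are serially independent, so that source of information is absent.

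Donoho (1988) showed that a functional can admit honest one-sided inference when two-sided inference is impossible. The set of admissible convolution powers of a law is known as its Jørgensen set (Jørgensen, 1987). Polynomials built from estimated cumulants are used for a different purpose by Jin, Mackey and Syrgkanis (2025).

Section 2 gives the setup. Sections 3 and 4 determine what can be learned about $\lambda$, and Section 5 treats certificates. Sections 6–8 give examples, extensions and limitations. Proofs are in the Supplement.

## 2. Setup

Let $D$ be a nonrandom matrix of FE dummies and $M$ its annihilator. Write $m=\operatorname{rank}M$, $\rho_n=1-m/n$ and $\widetilde V=MV$. We assume $\limsup\rho_n<1$ throughout. The data are
$$
X^*=D\pi_X+W,\qquad Y=D\pi_Y+Z,\qquad W=\xi+\nu,\qquad Z=\beta\xi+u .
$$
Here $\xi$ is the within signal and $\nu$ is the measurement error. We use the same letter for a vector and a generic coordinate. Write $K_V(z)=\log \mathbb Ee^{zV}$ for the cumulant generating function (cgf) of $V$, and $\kappa_k(V)$ for its cumulants.

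**Assumption 1 (Model class).** Fix $B\ge2$. A model $P\in\mathcal P$ consists of a slope $\beta$ and laws for $\xi,\nu,u$. These variables are centered, mutually independent, and i.i.d. across observations. The variances of $\xi$ and $u$ are positive, and
$$
\mathbb Ee^{|W|/(B\sigma_W)}\le2,\qquad \mathbb Ee^{|Z|/(B\sigma_Z)}\le2 .
$$

By Jensen's inequality, the first bound also holds with $\xi$ or $\nu$ in the numerator, and the second with $u$. Define
$$
\lambda=\frac{\sigma_\xi^2}{\sigma_W^2},\qquad r=\operatorname{Corr}(W,Z),\qquad
\mu=\frac{\sqrt m\,r}{\sqrt{1-r^2}},\qquad \eta=|\mu|\frac{1-\lambda}{\lambda}.
$$
Thus $\mu$ is the population $t$-statistic and $\eta$ is the bias in standard errors. The inequality $\eta\le\eta^\dagger$ is the population version of $\lambda\ge\lambda^\dagger$.

**Definition 1 (Honesty).** Fix $\gamma\in(0,1)$ and $\eta^\dagger>0$. Procedures are possibly randomized functions of $(MX^*,MY)=(\widetilde W,\widetilde Z)$ and the design. A confidence set $C_n$ is *honest* if
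$$\liminf_n\inf_{P\in\mathcal P}P(\lambda(P)\in C_n)\ge1-\gamma.$$
A certificate is *honest* if
$$\limsup_n\sup_{P\in\mathcal P:\ \eta>\eta^\dagger}P(\text{certify})\le\gamma .$$

Error probabilities are read as outer probabilities where necessary. Honesty is required over all of $\mathcal P$. Performance is evaluated along the following sequences.

**Definition 2 (Drift).** A *drift* $P_n$ has fixed laws for $\xi$ and $\nu$, with $\sigma_W=1$ and $W$ satisfying the bound in Assumption 1. It has $u\sim N(0,1)$ and slopes $0\ne\beta_n\to0$.

Along a drift, $\mu_n\sim\lambda\beta_n\sqrt m$ and $r_n\to0$. The drift of Halkiewicz (2026), with unit error variance and fixed standardized signal and noise laws, is the case $\beta_n=\beta_0\sqrt{(\tau^2+c^2)/n}$ after rescaling the regressor. There $\mu_n$ is bounded and $\eta$ converges to his absolute non-centrality.

Since $\mathbb Ee^{|u|/2}<1.6$, every model with this law of $W$, standard normal $u$ and a small enough slope belongs to $\mathcal P$. We use this fact without further comment.

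The design enters through the weights
$$w_{k,i}=\sum_jM_{ij}^k,\qquad k\ge2,$$
which satisfy $|w_{k,i}|\le1$. A joint cumulant of order $k$ of $(\widetilde W_i,\widetilde Z_i)$ equals $w_{k,i}$ times the corresponding cumulant of $(W,Z)$.

**Condition (H).** For some $c>0$ and all large $n$, at least $cn$ observations have $M_{ii}\ge\frac12+c$.

The average of the $M_{ii}$ is $1-\rho_n$, so (H) holds whenever $\limsup\rho_n<1/2$. In a one-way design it asks that a nonvanishing share of observations lie in cells of size at least three. It is weaker than the maximal-leverage bound of Cattaneo, Jansson and Newey (2018).

**Lemma 1 (Within moments).**

(a) Let $(V_j,V_j')$ be i.i.d. centered pairs with $\mathbb Ee^{|V|/B}\le2$ and $\mathbb Ee^{|V'|/B}\le2$. For every orthogonal projection $M$ and every $x\in\mathbb R^n$,
$$
\Big\|\sum_ix_i\big(\widetilde V_i^k\widetilde V_i'^{\,l}-\mathbb E\widetilde V_i^k\widetilde V_i'^{\,l}\big)\Big\|_{L^4}\le C_{k+l}\|x\|,
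$$
where $C_{k+l}$ depends only on $k+l$ and $B$.

(b) $\liminf\|w_k\|^2/n>0$ for every even $k$, and under (H) for every $k\ge2$.

## 3. The reliability floor

**Definition 3 (Reliability floor).** Let
$$
S(\xi,\nu)=\{s>0:\ sK_\xi\text{ and }K_W-sK_\xi\text{ are both cgfs near }0\}.
$$
The *admissible reliabilities* are $\Lambda=\lambda S(\xi,\nu)\subset(0,1]$. The *reliability floor* is $\underline\lambda=\inf\Lambda$.

For $s\in S(\xi,\nu)$, write $\xi_s$ and $\nu_s$ for independent variables with these two cgfs.

**Proposition 1 (Location of the floor).** Let $\sigma_W=1$.

(a) $\underline\lambda=0$ if and only if $\xi$ is infinitely divisible. In that case $\Lambda\supset(0,\lambda]$.

(b) If $\mathbb Ee^{z\xi}$ has a zero of multiplicity $j$ inside its complex strip of convergence, then $\Lambda\subset(\lambda/j)\mathbb N$. A simple zero therefore gives $\underline\lambda=\lambda$, whatever the noise law.

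(c) With $q_k=\kappa_k(\xi)/\kappa_2(\xi)$, we have $\underline\lambda\ge(q_3^2-q_4)/2$.

When $\beta\neq0$, $q_k$ equals the observable ratio $\kappa(Z,W,\dots,W)/\operatorname{Cov}(Z,W)$, with $k-1$ copies of $W$. Part (c) is thus a pilot-free bound that, unlike the Gini–Frisch bound, does not shrink with $R^2$.

**Theorem 1 (Indistinguishable reliabilities).** Consider a drift in any design. Suppose that $\mu_n^4/n\to0$, or that $\xi$ is normal. For each $s\in S(\xi,\nu)$ there are models $P_n'\in\mathcal P$, with reliability $s\lambda$ and slope $\beta_n/s$, whose samples are at total variation distance $O(\mu_n^2/\sqrt n)$ from those of $P_n$. In the normal case the distance is zero. Hence every honest confidence set satisfies
$$
\liminf_nP_n(\lambda'\in C_n)\ge1-\gamma\qquad\text{for every }\lambda'\in\Lambda .
$$

*Proof sketch.* The model $(\beta_n/s,\xi_s,\nu_s)$ has the same law of $W$ and the same regression function as $P_n$. What remains is a conditionally centered disturbance of size $\beta_n$, which $u$ hides when $n\beta_n^4\to0$. The Supplement gives the full proof. ∎

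**Remark 1 (When the pilot is indispensable).** Theorem 1 covers every drift with bounded $\mu_n$, and it holds even if the fixed effects are known. For an infinitely divisible signal, an honest lower bound on $\lambda$ then exceeds any given positive number with limiting probability at most $\gamma$. Skewness does not help, since gamma laws can be arbitrarily skewed.

## 4. Attaining the floor

For $k+l\ge2$ set
$$T_{kl}=\sum_iw_{k+l,i}\widetilde W_i^k\widetilde Z_i^l.$$
Say that $P\in\mathcal P$ is *accepted at level $\gamma$* if, for all such $k,l$,
$$
|T_{kl}-\mathbb E_PT_{kl}|\le\gamma^{-1/2}\,2^{k+l}\,C_{k+l}\,\sigma_W(P)^k\sigma_Z(P)^l\,\|w_{k+l}\| .\tag{1}
$$
Let $\widehat\Lambda_n$ be the set of reliabilities of accepted models. Put $\ell_n=\inf\widehat\Lambda_n$, with $\inf\emptyset=1$.

**Theorem 2 (Sharp pilot-free inference).** For every $n$, every design and every $P\in\mathcal P$,
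$$P(\lambda\in\widehat\Lambda_n)\ge1-\gamma.$$
Under (H), the following hold along any drift, with suprema over the empty set taken as zero.

(a) If $|\mu_n|\to\infty$, then $\sup_{\lambda'\in\widehat\Lambda_n}\operatorname{dist}(\lambda',\Lambda)\to_p0$.

(b) If $\mu_n^4/n\to\infty$ and $\xi$ is not normal, then $\sup_{\lambda'\in\widehat\Lambda_n}|\lambda'-\lambda|\to_p0$.

*Proof sketch.* Accepted models match each joint cumulant to order $n^{-1/2}$. Cumulants linear in $Z$ have size $\beta_n$ and fix $K_\xi$ up to a multiple. Cumulants quadratic in $Z$ have size $\beta_n^2$ and fix the multiple. The Supplement gives the full proof. ∎

By Theorem 1, no honest procedure can replace $\Lambda$ in (a) by a set with smaller closure when $\mu_n^4/n\to0$. Thus $t^4/n$ acts as the concentration parameter for identification through non-normality.

## 5. Certificates

### 5.1 When a certificate exists

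Certification is harder than consistent estimation, because it must resolve $1-\lambda$ at the scale $1/|\mu|$. We ask whether it is possible when the regressor is in fact error-free and the analyst does not know this.

Call a drift with $\nu=0$ *self-certifying* if some honest certificate has
$$\liminf_n P_n(\text{certify})>\gamma.$$

**Theorem 3 (Self-certification).** Consider a drift with $\nu=0$ under (H).

(a) If $|\mu_n|\to\infty$ and $\mu_n^4/n\to0$, the drift is self-certifying if and only if $S(\xi,0)=\{1\}$.

(b) If $\mu_n^4/n\to\infty$, it is self-certifying if and only if $\xi$ is not infinitely divisible.

In the negative cases, every honest certificate has $\limsup P_n(\text{certify})\le\gamma$. For infinitely divisible $\xi$, this holds in every design and along every drift with $\nu=0$ and $\liminf|\mu_n|>0$.

For a gamma regressor with $n^{1/4}\ll|t|\ll n^{1/2}$, the reliability is therefore consistently estimable, but the conventional interval cannot be certified.

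### 5.2 An instrument that overcorrects

Fix a polynomial $p(x)=\sum_jp_jx^j$ that is nonnegative on $\mathbb R$. In units where $\sigma_W=1$, put
$$L(V)=\sum_jp_j\kappa_{j+2}(V).$$
We will build an instrument whose IV estimand is
$$
\beta\,\frac{L(\xi)}{L(W)}=\beta\Big(1-\frac{L(\nu)}{L(W)}\Big).\tag{2}
$$
If $W$ is not infinitely divisible, $p$ can be chosen with $L(W)<0$ (Lemma A.2). Small noise of any shape has $L(\nu)\approx\mathbb E[\nu^2p(\nu)]\ge0$. To first order, the IV estimand then lies at least as far from zero as $\beta$, so its gap from OLS bounds the attenuation bias.

For a sequence $a=(a_2,a_3,\dots)$, define Appell polynomials by the formal series
$$
\sum_{k\ge0}A_{k,i}(x;a)\frac{z^k}{k!}=\exp\Big(zx-\sum_{j\ge2}a_jw_{j,i}\frac{z^j}{j!}\Big).
$$
Let $v_k=nw_k/\|w_k\|^2$. Since $A_{k-1,i}$ involves only $a_2,\dots,a_{k-1}$, the first formula below is a recursion:
$$
\widehat a_k=\frac1n\sum_iv_{k,i}\widetilde W_iA_{k-1,i}(\widetilde W_i;\widehat a),\qquad
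\widehat f_i=\sum_jp_j\widehat a_2^{-j/2}v_{j+2,i}A_{j+1,i}(\widetilde W_i;\widehat a).
$$
Write $f$ for the same vector with the cumulants of $W$ in place of $\widehat a$.

Without fixed effects, $p(x)=x^2$ gives the familiar cubic instrument of Dagenais and Dagenais (1997), which is valid under normal noise. We do not need validity, only the direction of the bias.

### 5.3 Protocol

> **Pilot-free certificate.** Choose $p\ge0$, a slack $0<\zeta<\min(\gamma,\eta^\dagger)$, and a screening constant $\epsilon_0>0$.
>
> 1. Compute the FE-OLS slope $\widehat\beta^*$, its conventional standard error $\widehat{\rm se}$, and the within $\widehat R^2$.
> 2. Compute
> $$\widehat\beta_f=\frac{\widehat f^\top\widetilde Z}{\widehat f^\top\widetilde W},\qquad \widehat L=\frac{\widehat f^\top\widetilde W}{n\widehat a_2},\qquad \widehat\omega^2=\frac{\|M\widehat f\|^2\|\widetilde W\|^2}{(\widehat f^\top\widetilde W)^2}-1 .$$
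> 3. Stop without certifying unless these quantities are defined, $\ell_n\ge1-\epsilon_0$, $\widehat R^2\le\epsilon_0$ and $\widehat L\le-\zeta$.
> 4. Certify if
> $$\operatorname{sgn}(\widehat\beta^*)\frac{\widehat\beta_f-\widehat\beta^*}{\widehat{\rm se}}+z_{1-\gamma+\zeta}\,\widehat\omega\ \le\ \eta^\dagger-\zeta .$$

Step 4 uses the contrast of Hausman (1978) in a one-sided equivalence test.

**Theorem 4 (Validity and power).** Assume (H).

(a) For every $p$ and $\zeta$ there is an $\epsilon_0>0$ for which the protocol is honest.

(b) Consider a drift with $\nu=0$, $|\mu_n|\to\infty$, $\ell_n\to_p1$ and $L(W)<-\zeta$. Then
$$
\liminf_nP_n(\text{certify})\ge\Phi\Big(\frac{\eta^\dagger-\zeta}{\bar\omega}-z_{1-\gamma+\zeta}\Big),\qquad
\bar\omega^2=\limsup_n\frac{(1-\rho_n)\,\mathbb E\|f\|^2}{n\,L(W)^2}-1<\infty .
$$
The bound is read as $1$ when $\bar\omega=0$.

**Corollary 1 (Power near one).** Let $\xi$ be uniform, $\nu=0$ and $\rho_n\to0$. For every $\varepsilon>0$ there is an honest certificate with limiting power at least $1-\varepsilon$ along every such drift with $|\mu_n|\to\infty$.

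## 6. Examples

The table applies Proposition 1 and Theorem 3 to error-free regressors under (H).

| Law of the regressor | $\Lambda$ | Self-certifying, $1\ll\lvert t\rvert\ll n^{1/4}$ | Self-certifying, $n^{1/4}\ll\lvert t\rvert\ll n^{1/2}$ |
|---|---|---|---|
| Normal, gamma, Laplace, logistic | $(0,1]$ | no | no |
| Symmetric triangular | $\{1/2,1\}$ | no | yes |
| Uniform | $\{1\}$ | yes | yes |

The uniform moment generating function has simple zeros, and the triangular one has double zeros. A triangular variable is a sum of two independent uniforms. Below the threshold, the data cannot tell whether both summands are signal, or one is noise and the slope is twice as large.

For orientation, the i.i.d. figures in Halkiewicz (2026) give $t^4/n\approx0.002$ for polyarchy, $0.6$ for judicial constraints, and $2$ for the twins (counting pairs). None is far above the threshold. We do not claim that those data satisfy Assumption 1.

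## 7. Extensions

Heavier saturation preserves even cumulants but can erase odd ones. This can change the answer.

**Proposition 2 (Saturation at and beyond one half).**

(a) Let $\xi^\circ$ be an independent copy of $\xi$. Suppose $\xi-\xi^\circ$ is not infinitely divisible, as is the case for every bounded $\xi$. Then there is $c>0$ such that $P_n(\ell_n\ge c)\to1$ along every drift with $|\mu_n|\to\infty$. Condition (H) is not needed.

(b) Let $\mathcal E$ be standard exponential, with integer part $\lfloor\mathcal E\rfloor$ and fractional part $\{\mathcal E\}$. Let $\xi$ be $\lfloor\mathcal E\rfloor-\{\mathcal E\}$, centered, and let $\nu=0$. Take $B$ large enough to admit both $\xi$ and $\mathcal E-1$. Every such drift with $|\mu_n|\to\infty$ is self-certifying under (H). None is self-certifying in the matched-pairs design, where $\rho_n=1/2$.

The law in (b) is a continuous variant of a classical example of a law that is not infinitely divisible although its symmetrization is (Gnedenko and Kolmogorov, 1954). Saturation leaves $\lambda$ unchanged here, as in Halkiewicz (2026), but it can remove the evidence that $\lambda$ is large.

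## 8. Discussion

Whether a weakly fitting regression needs an external reliability pilot depends on the divisibility of its regressor. Infinitely divisible signals need one for certification. Under (H), all others supply a positive lower bound on reliability once $|t|$ diverges.

Three limitations apply. First, the within components are i.i.d. with exponential moments, which is stronger than the assumptions of the original diagnostic, and the lower bounds use a normal regression error. Second, the constants in (1) are conservative and $\epsilon_0$ comes from a compactness argument. The protocol establishes what is possible and is not calibrated for applied use. Third, we do not determine the limit experiment at $|t|\asymp n^{1/4}$, or the optimal power for a general self-certifying law.

# Supplement

## Appendix A. Auxiliary results

**Lemma A.1 (Hiding a centered disturbance).** Let $(\Theta_i,V_i)$ be i.i.d. with $\mathbb E[V\mid\Theta]=0$. Let the $u_i$ be independent standard normals, independent of these pairs. The total variation distance between the laws of $(\Theta_i,V_i+u_i)_{i\le n}$ and $(\Theta_i,u_i)_{i\le n}$ is at most
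$$
n\,\mathbb P(|V|>1)+\Big(n\,\mathbb E\big[\mathbb E[V^2\mid\Theta]^2\big]\Big)^{1/2}.
$$

*Proof.* Replacing $V$ by $\bar V=V\mathbf 1\{|V|\le1\}$ costs at most the first term. Moreover,
$$|\mathbb E[\bar V\mid\Theta]|=|\mathbb E[V\mathbf 1\{|V|>1\}\mid\Theta]|\le\mathbb E[V^2\mid\Theta].$$
Let $\bar V^\circ$ be a conditionally independent copy of $\bar V$. Given $\Theta$, the $\chi^2$ divergence of $\bar V+u$ from $u$ equals $\mathbb E[e^{\bar V\bar V^\circ}\mid\Theta]-1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, this is at most $2\,\mathbb E[V^2\mid\Theta]^2$. Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over observations. Pinsker's inequality gives the second term. ∎

**Lemma A.2 (Cumulant sequences).** Let $V$ be centered and nondegenerate, with a cgf near zero. Let $V_1,V_2,\dots$ be centered with all moments finite.

(a) If $\kappa_k(V_j)\to c_k$ for every $k$, and $\sum c_kz^k/k!$ has positive radius of convergence, then this series is a cgf.

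(b) If $0<\kappa_2(V_j)\to0$ and $\kappa_k(V_j)/\kappa_2(V_j)\to\kappa_k(V)/\kappa_2(V)$ for every $k$, then $V$ is infinitely divisible.

(c) If $V$ is not infinitely divisible, some polynomial $p\ge0$ has $\sum_jp_j\kappa_{j+2}(V)<0$.

*Proof.* (a) All moments of $V_j$ converge. By tightness and uniform integrability, some law has the limiting moments. They are the derivatives at zero of $\exp(\sum c_kz^k/k!)$. Summing the even terms shows that this law has exponential moments near zero, so the series is its cgf.

(b) Fix $a>0$. The sum of $\lfloor a\kappa_2(V)/\kappa_2(V_j)\rfloor$ independent copies of $V_j$ has cumulants tending to $a\kappa_k(V)$. By (a), $aK_V$ is a cgf for every $a>0$.

(c) This criterion is classical. Suppose the sum is nonnegative for every square $p$. By Hamburger's theorem, $\kappa_{j+2}(V)=\int x^j\,\Pi(dx)$ for a finite positive measure $\Pi$. The bound $|\kappa_j(V)|\le C^jj!$ gives $\Pi$ exponential moments. Hence, near zero,
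$$K_V(z)=\int(e^{zx}-1-zx)x^{-2}\,\Pi(dx).$$
This is Kolmogorov's representation of an infinitely divisible law. ∎

## Appendix B. Proofs

### Proof of Lemma 1

(a) Write $\mathbf V=(V,V')$. For small $y\in\mathbb R^2$ and multi-indices $\alpha$, expand
$$
\frac{e^{y\cdot\mathbf V}}{\mathbb Ee^{y\cdot\mathbf V}}=\sum_\alpha g_\alpha(\mathbf V)y^\alpha .
$$
Then $g_0=1$. Each other $g_\alpha(\mathbf V)$ is a centered polynomial whose $L^4$ norm is bounded in terms of $|\alpha|$ and $B$. By independence,
$$
\sum_\alpha G_{\alpha,i}\,y^\alpha:=\frac{e^{y\cdot\widetilde{\mathbf V}_i}}{\mathbb Ee^{y\cdot\widetilde{\mathbf V}_i}}=\prod_j\sum_\alpha M_{ij}^{|\alpha|}g_\alpha(\mathbf V_j)y^\alpha .
$$
For $\alpha\ne0$, it follows that $\sum_ix_iG_{\alpha,i}$ is a sum over ordered decompositions $\alpha=\alpha_1+\dots+\alpha_q$ into nonzero parts. Each summand has the form
$$
\sum_{j_1<\dots<j_q}c_{j_1\dots j_q}\prod_{h=1}^q g_{\alpha_h}(\mathbf V_{j_h}),\qquad c_{j_1\dots j_q}=\sum_ix_i\prod_{h=1}^qM_{ij_h}^{|\alpha_h|}.\tag{3}
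$$

Let $M_i$ be row $i$ of $M$. For a fixed decomposition, the coefficients in (3) occupy distinct positions in the tensor $\sum_ix_iM_i^{\otimes|\alpha|}$. That tensor has squared norm
$$\sum_{i,i'}x_ix_{i'}M_{ii'}^{|\alpha|}\le\|x\|^2,$$
because the entrywise power of $M$ is a principal submatrix of the projection $M^{\otimes|\alpha|}$.

For martingale differences $d_j$, the Burkholder and Minkowski inequalities give $\|\sum d_j\|_{L^4}^2\le C\sum\|d_j\|_{L^4}^2$. Apply this to (3) in the index $j_q$, factor out $\|g_{\alpha_q}\|_{L^4}$ by independence, and induct on $q$. The result is $\|\sum_ix_iG_{\alpha,i}\|_{L^4}\le C\|x\|$.

Finally, multiply the generating function by $\mathbb Ee^{y\cdot\widetilde{\mathbf V}_i}$. Each centered monomial in $\widetilde{\mathbf V}_i$ becomes a finite combination of the $G_{\alpha,i}$ with $\alpha\ne0$. The coefficients are fixed multiples of moments of $\widetilde{\mathbf V}_i$, which are bounded because $|w_{k,i}|\le1$. Absorbing them into $x$ proves (a).

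(b) For even $k$, $w_{k,i}\ge M_{ii}^k$, so Jensen's inequality gives $\|w_k\|^2\ge n(1-\rho_n)^{2k}$. For odd $k$, the identity $\sum_{j\ne i}M_{ij}^2=M_{ii}(1-M_{ii})$ gives
$$
w_{k,i}\ge M_{ii}^k-\{M_{ii}(1-M_{ii})\}^{k/2}.
$$
This is bounded away from zero when $M_{ii}\ge\frac12+c$. ∎

### Proof of Proposition 1

(a) If $\xi$ is infinitely divisible and $0<s\le1$, both $sK_\xi$ and $K_\nu+(1-s)K_\xi$ are cgfs. Conversely, if $s_j\to0$ in $S(\xi,\nu)$, apply Lemma A.2(b) to $\xi_{s_j}$.

(b) Let $g$ and $g_s$ be the moment generating functions of $\xi$ and $\xi_s$. Let $I$ be the open real interval of convergence of $g$. We have $g_s=g^s$ near zero, and $g^s$ is real analytic on $I$. A finite endpoint of the convergence interval of a moment generating function is a singular point (Lukacs, 1970, Theorem 7.1.1). Hence $g_s$ converges on all of $I$.

The identity $g_s'/g_s=sg'/g$ therefore holds between meromorphic functions on the strip over $I$. Comparing residues at the given zero shows that $sj$ is an integer.

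(c) The variable $\xi_s$ has variance $s\lambda$ and the same ratios $q_k$ as $\xi$. Pearson's inequality $\kappa_4/\kappa_2^2+2\ge\kappa_3^2/\kappa_2^3$, applied to $\xi_s$, reads $2s\lambda\ge q_3^2-q_4$. ∎

### Proof of Theorem 1

Suppose $\mu_n^4/n\to0$, so that $n\beta_n^4\to0$. Let $P_n'$ have slope $\beta_n/s$ and components $\xi_s,\nu_s,u$. The law of $W$ is unchanged. For small $z$,
$$
\mathbb E_{P_n'}[\xi_se^{zW}]=sK_\xi'(z)e^{K_W(z)}=s\,\mathbb E_{P_n}[\xi e^{zW}] .
$$
Uniqueness of Laplace transforms gives $\mathbb E_{P_n'}[\xi_s\mid W]=s\,g(W)$, where $g(W)=\mathbb E_{P_n}[\xi\mid W]$.

Under both models, therefore,
$$Z=\beta_ng(W)+V+u,\qquad \mathbb E[V\mid W]=0,\qquad \mathbb EV^4=O(\beta_n^4).$$
By Lemma A.1, each sample is within $n\mathbb EV^4+(n\mathbb EV^4)^{1/2}=O(\mu_n^2/\sqrt n)$ of the same reference sample, the one with $V=0$.

If $\xi$ is normal, the joint cgf of $(W,Z)$ under $P_n$ is
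$$
K_W(z)+\beta_n\lambda zy+\tfrac12(1+\beta_n^2\lambda)y^2 .
$$
The model $P_n'$ reproduces it exactly if its regression error is normal with variance $1+\beta_n^2\lambda(1-1/s)$. This variance is positive for large $n$.

In both cases, honesty at $P_n'$ gives the last assertion. ∎

### Proof of Theorem 2

By Lemma 1(a) and Chebyshev's inequality, the true model violates (1) with probability at most $\gamma\sum_{j\ge2}(j+1)4^{-j}<\gamma$. This proves coverage.

*Step 1: reduction to deterministic sequences.* Fix any $\gamma'\in(0,1)$. With probability at least $1-\gamma'$, the model $P_n$ is accepted at level $\gamma'$. On that event, every model $P'$ accepted at level $\gamma$ satisfies
$$
|\mathbb E_{P'}T_{kl}-\mathbb E_{P_n}T_{kl}|\le C'_{k+l}\big(1+\sigma_W'^{\,k}\sigma_Z'^{\,l}\big)\|w_{k+l}\|\quad\text{for all }k+l\ge2 .\tag{4}
$$
The constants do not depend on $n$. Since $\gamma'$ is arbitrary, it suffices to prove the two limits for every deterministic sequence $P_n'\in\mathcal P$ satisfying (4). Primes denote quantities under $P_n'$.

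*Step 2: the cumulants agree.* We have $\mathbb ET_{20}=\sigma_W^2\|w_2\|^2$, $\mathbb ET_{02}=\sigma_Z^2\|w_2\|^2$ and $\|w_2\|\to\infty$. So (4) bounds $\sigma_W'$ and $\sigma_Z'$. Each joint cumulant $\kappa_{kl}'$ of $(W,Z)$ is then bounded in $n$.

Put $\Delta_{kl}=\kappa_{kl}'-\kappa_{kl}$ and $j=k+l$. The moment $\mathbb E\widetilde W_i^k\widetilde Z_i^l$ equals $w_{j,i}\kappa_{kl}$ plus a fixed polynomial in the quantities $w_{k_0+l_0,i}\kappa_{k_0l_0}$ with $2\le k_0+l_0<j$. That polynomial is Lipschitz on bounded sets. By (4) and Cauchy–Schwarz,
$$
|\Delta_{kl}|\,\|w_j\|^2\le C\|w_j\|\Big(1+\sum_{2\le k_0+l_0<j}|\Delta_{k_0l_0}|\,\|w_{k_0+l_0}\|\Big).
$$
Induction on $j$ yields, in every design,
$$
|\Delta_{kl}|\,\|w_{k+l}\|=O(1).\tag{5}
$$
Under (H), Lemma 1(b) turns this into $\Delta_{kl}=O(n^{-1/2})$ for each $(k,l)$.

*Step 3: part (a).* Independence gives $\kappa_{k-1,1}=\beta\kappa_k(\xi)$ for $k\ge2$. Since $\sqrt n|\beta_n|\to\infty$,
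$$
\frac{\beta_n'}{\beta_n}\kappa_k(\xi')\to\kappa_k(\xi),\qquad\text{hence}\qquad
\frac{\kappa_k(\xi')}{\kappa_2(\xi')}\to\frac{\kappa_k(\xi)}{\kappa_2(\xi)} .\tag{6}
$$
Also $\kappa_k(W')\to\kappa_k(W)$. Pass to any subsequence along which $\lambda_n'$ converges, and write its limit as $s\lambda$.

If $s>0$, the cumulants of $\xi'$ tend to $s\kappa_k(\xi)$, and those of $\nu'$ tend to $\kappa_k(W)-s\kappa_k(\xi)$. Lemma A.2(a) gives $s\in S(\xi,\nu)$. If $s=0$, Lemma A.2(b) shows that $\xi$ is infinitely divisible, so $0$ is in the closure of $\Lambda$. In either case $\operatorname{dist}(\lambda_n',\Lambda)\to0$.

*Step 4: part (b).* Choose $k\ge3$ with $\kappa_k(\xi)\ne0$. We have $\kappa_{k-2,2}=\beta^2\kappa_k(\xi)$ and $\sqrt n\beta_n^2\to\infty$. Hence
$$(\beta_n'/\beta_n)^2\kappa_k(\xi')\to\kappa_k(\xi).$$
Dividing by the first limit in (6) gives $\beta_n'/\beta_n\to1$. That limit at $k=2$ then gives $\lambda_n'\to\lambda$. ∎

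### Proof of Theorem 4

The protocol is scale invariant, so normalize $\sigma_W=\sigma_Z=1$. Under (H), the entries of each $v_k$ are bounded, and $v_k^\top w_k=n$.

*Step 1: the instrument.* The stochastic orders in this step are uniform over $\mathcal P$. At the true cumulants $a$, the generating function of the $A_{k,i}(\widetilde W_i;a)$ is $e^{z\widetilde W_i}/\mathbb Ee^{z\widetilde W_i}$. Taking expectations, with and without a factor $\widetilde V_i$, gives for $k\ge2$ and $V\in\{W,\xi\}$
$$
\mathbb EA_{k-1,i}(\widetilde W_i;a)=0,\qquad \mathbb E[\widetilde V_iA_{k-1,i}(\widetilde W_i;a)]=w_{k,i}\kappa_k(V).
$$

Changing finitely many $a_j$ by $O_p(n^{-1/2})$ changes the vector $(A_{k,i}(\widetilde W_i;a))_i$ by $O_p(1)$ in Euclidean norm. Indeed, the polynomial coefficients are locally Lipschitz in $a$, uniformly in $i$, and $\sum_i\widetilde W_i^{2j}=O_p(n)$. Induction on $k$ with Lemma 1(a) therefore gives $\widehat a_k-a_k=O_p(n^{-1/2})$. It follows that
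$$
\|\widehat f-f\|=O_p(1),\qquad n^{-1}\widehat f^\top\widetilde V=L(V)+O_p(n^{-1/2}),\quad V\in\{W,\xi\}.\tag{7}
$$

Lemma 1(a) also gives
$$\|\widetilde W\|^2/m=1+O_p(n^{-1/2}),\qquad \widetilde W^\top\widetilde\xi/m=\lambda+O_p(n^{-1/2}),\qquad \widehat R^2=r^2+o_p(1),$$
and $\|\widehat f\|^2=\mathbb E\|f\|^2+o_p(n)$ with $\mathbb E\|f\|^2=O(n)$.

Each $f_j$ is a centered polynomial in $\widetilde W_j$ with bounded coefficients, and the rows of $M$ have norm at most one. So Lemma 1(a) gives $\mathbb E(Mf)_i^4\le C$. Together with (7),
$$
\max_i|(M\widehat f)_i|=O_p(n^{1/4}),\qquad\max_i|\widetilde W_i|=O_p(n^{1/4}).\tag{8}
$$

*Step 2: expansion of the contrast.* Take any sequence in $\mathcal P$ with
$$
\lambda\to1,\qquad r\to0,\qquad|\mu|\to\infty,\qquad\limsup L(W)<0 .\tag{9}
$$
Then $\beta=r/\lambda\to0$, $\sigma_u\to1$ and $\sqrt m\,\widehat{\rm se}\to_p1$. Since $\widehat\beta^*=r+O_p(n^{-1/2})$, the signs of $\widehat\beta^*$ and $\beta$ agree with probability tending to one. Put
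$$
e=\frac{M\widehat f}{\widehat f^\top\widetilde W}-\frac{\widetilde W}{\|\widetilde W\|^2}.
$$
Direct calculation gives
$$\widehat\beta_f-\widehat\beta^*=\beta e^\top\xi+e^\top u,\qquad \|e\|^2\|\widetilde W\|^2=\widehat\omega^2=O_p(1).$$
By Step 1, $e^\top\xi=L(\xi)/L(W)-\lambda+O_p(n^{-1/2})$. Therefore
$$
\operatorname{sgn}(\widehat\beta^*)\frac{\widehat\beta_f-\widehat\beta^*}{\widehat{\rm se}}=(1+o_p(1))\,b_n+N_n+o_p(1),\tag{10}
$$
where
$$
b_n=\sqrt m|\beta|\Big(1-\lambda+\frac{L(\nu)}{|L(W)|}\Big),\qquad N_n=\operatorname{sgn}(\beta)\sqrt m\,e^\top u .
$$

The vector $\sqrt m\,e$ depends only on $W$ and has norm $O_p(1)$. By (8), its largest entry is $o_p(1)$. The third absolute moment of $u$ is bounded. Lindeberg's replacement argument then shows that the law of $N_n$ given $W$ is at Lévy distance $o_p(1)$ from $N(0,\widehat\omega^2)$. No lower bound on $\widehat\omega$ is needed.

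*Step 3: the direction of the bias.* Write $\epsilon=1-\lambda=\mathbb E\nu^2$. For $j\ge2$, Hölder's inequality gives
$$\mathbb E|\nu|^j\le\epsilon^{2/3}(\mathbb E|\nu|^{3j-4})^{1/3}\le C\epsilon^{2/3}.$$
The difference $\kappa_k(\nu)-\mathbb E\nu^k$ is a combination of products of at least two such moments. Hence
$$
L(\nu)=\mathbb E[\nu^2p(\nu)]+O(\epsilon^{4/3})\ge-C\epsilon^{4/3}.
$$
Since $\eta=\sqrt m|\beta|\epsilon/\sqrt{1-r^2}$, we obtain $b_n\ge(1-o(1))\eta$ under (9).

*Step 4: honesty.* Suppose (a) fails for $\epsilon_0=1/j$ for every $j$. Then there are sample sizes $n_j\uparrow\infty$ and models with $\eta>\eta^\dagger$ that the $j$th protocol certifies with probability above $\gamma$.

The finite-sample coverage in Theorem 2 forces $\lambda\ge1-1/j$ for these models. Hence $|\mu|=\eta\lambda/(1-\lambda)\to\infty$. By Step 1, the other two screens force $r\to0$ and $\limsup L(W)\le-\zeta$. So (9) holds.

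By (10) and Step 3, certification implies
$$N_n+z_{1-\gamma+\zeta}\widehat\omega\le-\zeta+o_p(1).$$
By the conditional normal approximation, this event has limiting probability at most $\gamma-\zeta$. That contradicts the choice of the models.

*Step 5: power.* In (b), condition (9) holds and $b_n=0$. All screens pass with probability tending to one. Certification therefore reduces to
$$N_n\le\eta^\dagger-\zeta-z_{1-\gamma+\zeta}\widehat\omega+o_p(1).$$
Step 1 and $\|M\widehat f\|\le\|\widehat f\|$ give $\widehat\omega^2\le\bar\omega^2+o_p(1)$. Since $\eta^\dagger-\zeta>0$, the conditional normal approximation yields the stated bound. ∎

### Proof of Theorem 3

*Sufficiency.* In both positive cases $\xi$ is not infinitely divisible, and in particular not normal. Theorem 2 gives $\ell_n\to_p1$. Choose $p$ with $L(W)<0$ by Lemma A.2(c). The constant $\bar\omega$ is finite and does not depend on $\zeta$. Hence the bound in Theorem 4(b) exceeds $\gamma$ for small $\zeta$.

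*Necessity in (a).* If $S(\xi,0)$ contains some $s<1$, the models of Theorem 1 have $\mu'\sim\mu_n$ and reliability $s$. Their $\eta$ tends to infinity, so honesty gives $\limsup P_n(\text{certify})\le\gamma$.

*The infinitely divisible case.* We argue along subsequences. If $|\mu_n|$ has a finite positive limit, apply Theorem 1 with $s$ so small that the limiting $\eta$ exceeds $\eta^\dagger$. It remains to treat $|\mu_n|\to\infty$.

Use the Lévy–Khintchine representation to write $W=W_{\rm s}+W_{\rm b}$, with independent centered summands. Here $W_{\rm s}$ carries the Gaussian part and the jumps of size at most $J$. Then $\delta=\operatorname{Var}W_{\rm b}$ tends to zero as $J\to\infty$. Fix $J$ with $\delta<1/2$, and let $K$ be the cgf of $W_{\rm s}$.

Put $\epsilon=2\eta^\dagger/|\mu_n|$, so that $\sqrt n|\beta_n|\epsilon\le C$ with $C$ independent of $J$. Split $W_{\rm s}$ into independent parts with cgfs $\epsilon K$ and $(1-\epsilon)K$. Let $P_n'$ take the first part as its noise $\nu'$, with signal $W-\nu'$ and slope $\beta'=\beta_n/(1-\epsilon)$. Then $1-\lambda'=\epsilon(1-\delta)$ and $\mu'\sim\mu_n$, so
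$$\eta'\to2\eta^\dagger(1-\delta)>\eta^\dagger.$$
With $G=\nu'-\epsilon W_{\rm s}$, the outcome under $P_n'$ is
$$
Z=\beta_nW+\beta'\epsilon W_{\rm b}-\beta'G+u .\tag{11}
$$
We remove the two middle terms in turn, even allowing $\Theta=(W_{\rm s},W_{\rm b})$ to be observed.

Exponential tilting by $e^{zW_{\rm s}}$ preserves the independence of the two parts of $W_{\rm s}$. Computing the tilted mean and variance of $G$ gives
$$
\mathbb E[Ge^{zW_{\rm s}}]=0,\qquad \mathbb E[G^2e^{zW_{\rm s}}]=\epsilon(1-\epsilon)K''(z)e^{K(z)} .
$$
Thus $\mathbb E[G\mid\Theta]=0$ and $\mathbb E[G^2\mid\Theta]=\epsilon(1-\epsilon)g(W_{\rm s})$, for a function $g$ that does not depend on $\epsilon$. The case $\epsilon=1/2$ and Jensen's inequality show that $\mathbb Eg(W_{\rm s})^2<\infty$. For $V=-\beta'G$, the second term of Lemma A.1 is therefore $O(\sqrt n\beta_n^2\epsilon)=O(|\beta_n|)$.

For the first term, bounded jumps give $K(z)\le z^2e^{J|z|}/2$. Hence
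$$
K_G(z)=\epsilon K((1-\epsilon)z)+(1-\epsilon)K(-\epsilon z)\le\epsilon z^2e^{J|z|}/2 .
$$
The right side tends to zero at $|z|=\log(1/\epsilon)/(2J)$. For large $n$, Chernoff's bound gives
$$
n\,\mathbb P(|\beta'G|>1)\le3n\,\epsilon^{1/(2J|\beta'|)}\le\frac{C'}{\beta'^2}\exp\Big(2-\frac1{2J|\beta'|}\Big)\to0,
$$
where we used $n\epsilon^2=O(\beta'^{-2})$ and $\epsilon\le1/e$. Removing $-\beta'G$ from (11) thus costs $o(1)$ in total variation.

Removing the shift $\beta'\epsilon W_{\rm b}$ costs at most $\frac12\sqrt n|\beta'|\epsilon\sqrt\delta$, by Pinsker's inequality. What remains is $P_n$. Honesty at $P_n'$ gives
$$\limsup_n P_n(\text{certify})\le\gamma+C\sqrt\delta.$$
Let $J\to\infty$. ∎

### Proof of Corollary 1

Here $W$ is uniform on $[-\sqrt3,\sqrt3]$. Proposition 1(b) and Theorem 2(a) give $\ell_n\to_p1$.

Let $Q_k$ be the Legendre polynomial of odd degree $k\ge3$, with $Q_k(1)=1$. Set $h(x)=\sqrt3\,Q_k(x/\sqrt3)$. With $b=a/\sqrt3$,
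$$
\frac d{da}\mathbb Eh(W+a)=\frac{Q_k(1+b)+Q_k(1-b)}2\ge1 ,
$$
because all derivatives of $Q_k$ at $1$ are nonnegative. Since $\mathbb Eh(W)=0$, the function
$$p(a)=\mathbb Eh(W+a)/a-1$$
is a nonnegative polynomial.

The Appell polynomials $A_j$ of $W$ satisfy $\mathbb EA_j(W+a)=a^j$. So $f_\infty=\sum_jp_jA_{j+1}$ is the unique polynomial with $\mathbb Ef_\infty(W+a)=ap(a)$, namely $f_\infty(x)=h(x)-x$. Orthogonality of Legendre polynomials gives
$$L(W)=\mathbb E[Wf_\infty(W)]=-1,\qquad \mathbb Ef_\infty(W)^2=1+\frac3{2k+1}.$$

When $\rho_n\to0$, the weights $w_{j,i}$ and $v_{j,i}$ are bounded and tend to one outside a set of $o(n)$ indices. Since $\mathbb Ef_i^2$ is a polynomial in these weights, $\mathbb E\|f\|^2/n\to\mathbb Ef_\infty(W)^2$. Thus $\bar\omega^2=3/(2k+1)$. Fix $\zeta$ and take $k$ large in Theorem 4. ∎

### Proof of Proposition 2

(a) Steps 1 and 2 of the proof of Theorem 2 give (5) without (H). By Lemma 1(b), the limits (6) then hold for even $k$. The ratio limit in (6) therefore holds for all $k$ after symmetrization, which doubles even cumulants and removes odd ones.

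Let $s\lambda$ be a limit point of $\lambda_n'$. Lemma A.2(b) excludes $s=0$, and Lemma A.2(a) shows that $sK_{\xi-\xi^\circ}$ is a cgf. By Lemma A.2(b) again, the positive $s$ with this property have a positive infimum $s_0$. Take $c=s_0\lambda/2$.

(b) The integer and fractional parts of $\mathcal E$ are independent. For $\operatorname{Re}z<1$,
$$
\mathbb Ee^{z(\lfloor\mathcal E\rfloor-\{\mathcal E\})}=\frac{1-e^{-1-z}}{(1+z)(1-e^{z-1})}.
$$
This function has a simple zero at $-1+2\pi i$. Proposition 1(b) gives $S(\xi,0)=\{1\}$. Under (H), Theorem 2(a), Lemma A.2(c) and Theorem 4 then give self-certification.

In matched pairs, $(\widetilde W,\widetilde Z)$ depends only on within-pair differences. The difference of two independent fractional parts is symmetric, so $\xi-\xi^\circ$ has the same law as $\mathcal E-\mathcal E^\circ$. The within data therefore have exactly the law they would have under the signal $\mathcal E-1$. That signal is infinitely divisible, and the last assertion of Theorem 3 applies. ∎
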